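# LAGRANGE MULTIPLIERS AND DUAL SOLUTIONS UNDER GENERIC PERTURBATIONS: $C^1$ VERSUS $C^{1,\gamma}$ EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite termination of modified subgradient algorithms rests on the existence of a solution of the augmented Lagrangian dual. We ask whether a random perturbation of the equality constraints provides one, with no constraint qualification. For $C^1$ constraints the answer is negative. Given a continuous augmenting function and $\gamma>0$, we construct three $C^1$ constraints in five variables with the following property. After *any* perturbation from the unit ball of $C^{1,\gamma}$, and for all right-hand sides in the unit cube outside a set of prescribed small measure, the problem is feasible, the Jacobian vanishes at every feasible point, and the dual problem for a fixed linear objective has no solution. We deduce that, for suitable $C^1$ constraints, the Lagrange multiplier rule fails at local minimizers for every polynomial perturbation and almost every right-hand side. In the opposite direction, let $m$ constraints on a Banach space have a Hölder derivative with respect to $m$ free variables, in which the objective is Lipschitz. If the objective is bounded below and coercive, a logarithmic augmenting function yields a dual solution for almost every feasible member of a $2m$-parameter family of affine perturbations.

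**Key words.** Nonconvex optimization, augmented Lagrangian, Lagrange multipliers, exact penalty, generic properties, modified subgradient algorithm, Nikodym sets.

**AMS subject classifications.** 90C26; 90C31; 90C46; 28A75

## 1. Introduction.

Augmented Lagrangians close the duality gap of nonconvex problems under mild assumptions [16, Chapter 11]. The resulting dual problem can be solved by the modified subgradient method of Gasimov [13]. Burachik, Iusem and Melo [3] extended this method to reflexive Banach spaces, to inexact subproblems, and to all augmenting functions which majorize the norm; see also [4]. One of their stepsize rules gives finite termination, provided that the dual problem has a solution. The same hypothesis is necessary for boundedness of the multipliers and penalty parameters in a broad class of primal-dual methods [8].

This hypothesis can rarely be checked, so it is natural to ask whether it is at least typical. For inequality constraints, Clarke [6] proved that almost every right-hand side gives a calm problem, and calmness is equivalent to exactness of the norm penalty [5]. With equality constraints, calmness holds on a dense set [5], but the known almost everywhere results need additional structure. They use higher smoothness, as in Spingarn and Rockafellar [17], or semialgebraic and tame data [9, 14]. They do not cover $C^1$ data, for which the Lagrange multiplier rule is stated, nor general nonsmooth or infinite dimensional problems.

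Kaufman's singular map [15] shows that, for $C^1$ constraints, every feasible right-hand side can be a critical value. One may hope that richer perturbations remove the difficulty. For $C^2$ constraints on $\mathbb R^n$ this is so, and affine perturbations are enough.

Our first result (Theorem 3.4) shows that this hope fails for $C^1$ constraints. Fix a continuous augmenting function, $\gamma\in(0,1]$ and $\epsilon>0$. We construct one $C^1$ map $h:\mathbb R^5\to\mathbb R^3$ such that, for every $g$ in the unit ball of $C^{1,\gamma}$ and every $b\in[-1,1]^3$ outside a set of measure $\epsilon$ depending on $g$, the problem
$$\min\ x_1\quad\text{s.t.}\quad x\in[-1,1]^5,\quad h(x)=g(x)+b$$
is feasible, has zero constraint Jacobian at all feasible points, and has no dual solution. Since $g$ is arbitrary, it does not matter how $g$ is drawn from that ball, or how many parameters are used. Corollary 3.5 gives a version for local minimizers which holds for every polynomial $g$ and almost every $b\in\mathbb R^3$.

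The derivative of $h$ is almost Hölder continuous, in the sense that its modulus of continuity is $O(|\log t|^{-N})$ for every $N$. Our second result (Theorem 4.3) shows that any positive Hölder exponent changes the answer. Suppose that $m$ constraints have a Hölder derivative with respect to $m$ free variables, and that the objective is bounded below, coercive, and Lipschitz in those variables. Then a logarithmic augmenting function gives a dual solution for almost every feasible problem in a $2m$-parameter affine family. The remaining variables may range over any subset of a Banach space, and the data need not be continuous in them. Under the standing assumptions of [3], finite termination follows.

Both proofs use ideas from the theory of Nikodym sets. The counterexample combines nested bumps of the kind used by Whitney [18] and Kaufman [15] with the iterated venetian blinds used by Falconer [10]. The positive result adapts Córdoba's $L^2$ argument [7], with an average over distances that removes its logarithmic loss.

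Section 2 describes the duality scheme and the algorithm. Section 3 contains the counterexample, and Section 4 treats constraints with a Hölder derivative. Section 5 compares the results with earlier work and states what is left open.

## 2. Preliminaries.

Let $C$ be a subset of a Banach space $X$, let $\varphi:C\to\mathbb R$ be bounded below, and let $F:C\to\mathbb R^m$. The primal problem is
$$\min\ \varphi(x)\quad\text{s.t.}\quad x\in C,\ F(x)=0, \tag{2.1}$$
and its optimal value is denoted by $M_P$. On $\mathbb R^m$, $\|\cdot\|$ is the Euclidean norm.

In this paper an *augmenting function* is a continuous function $\sigma:\mathbb R^m\to\mathbb R_+$ such that $\sigma(0)=0$ and

$(\mathbf A_0)$: $\sigma(z)\ge\|z\|$ for all $z$.

Continuity excludes a trivial case, because a jump at the origin gives an exact penalty for every feasible problem. The dual problem is to maximize over $\mathbb R^m\times\mathbb R_+$ the function
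$$q(y,c):=\inf_{x\in C}\{\varphi(x)-\langle y,F(x)\rangle+c\,\sigma(F(x))\}. \tag{2.2}$$
Clearly $q\le M_P$.

**DEFINITION 2.1.** *Problem (2.1) is* $\sigma$-exact *if it is feasible and $q(y,c)=M_P$ for some $(y,c)$.*

Thus $\sigma$-exactness means that there is no duality gap and that the dual problem has a solution. If $C$ is compact and the data are continuous, there is no gap [16, Chapter 11], and only attainment is in question.

We recall the algorithm IMSg-2 of [3]. At iteration $k$ it finds $x_k$ which solves (2.2) at $(y_k,c_k)$ up to a tolerance $\varepsilon_k$, where $\varepsilon_k\to0$, and sets $z_k:=F(x_k)$. If $z_k=0$, it stops when $\varepsilon_k$ is at most a prescribed $\varepsilon_*>0$, and otherwise repeats the solve with a smaller tolerance. If $z_k\ne0$, it sets
$$y_{k+1}:=y_k-s_kz_k,\qquad c_{k+1}:=c_k+(1+\xi_k)s_k\sigma(z_k).$$
Here $\{\xi_k\}$ is positive and bounded, and $\{s_k\sigma(z_k)\}$ is bounded and majorizes a prescribed nonnegative sequence with divergent sum. The tolerances are assumed to satisfy

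$(\mathbf A_1)$: $\varepsilon_k\le M_P-q(y_k,c_k)+R\,\sigma(z_k)$ for some $R>0$ and all $k$.

**PROPOSITION 2.2.** *i) Assume that $X$ is reflexive, $C$ and the graph of $F$ are weakly closed, and $\varphi$ is weakly lower semicontinuous with bounded sublevel sets. If (2.1) is $\sigma$-exact and $(A_1)$ holds, then IMSg-2 stops after finitely many iterations at $\varepsilon_*$-optimal primal and dual solutions.*

*ii) If (2.1) is not $\sigma$-exact, then no minimizer in (2.2) is feasible. In particular, IMSg-2 with exact subproblem solutions never stops, and $c_k\to\infty$.*

*Proof.* Item (i) is [3, Theorem 3.14(a)] for the canonical dualizing parameterization. For (ii), a feasible minimizer $x$ would give $q(y,c)=\varphi(x)\ge M_P$. The divergence of $\{c_k\}$ follows from the stepsize rule. □

From now on $|\cdot|$ denotes the largest absolute value of the entries of a vector or a matrix. The set $B(c,r):=\{x:|x-c|\le r\}$ is the cube of radius $r$, and $\operatorname{meas}$ is Lebesgue outer measure.

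## 3. Continuously Differentiable Constraints.

In this section $C:=[-1,1]^5$ and $m=3$. For $\gamma\in(0,1]$, let $\mathcal G_\gamma$ be the set of $C^1$ maps $g:\mathbb R^5\to\mathbb R^3$ such that
$$|g(x)|\le1,\qquad |Dg(x)|\le1,\qquad |Dg(x)-Dg(x')|\le|x-x'|^\gamma\qquad(x,x'\in C).$$
The constants implied by $\lesssim$ and $O(\cdot)$ are absolute, unless we say otherwise.

We build $h$ from affine pieces on nested boxes. For every $g$, the values of $h-g$ on the transitions between pieces will have small measure. Pieces whose slope is close to $Dg$ will approximate most right-hand sides. The main difficulty is to make the pieces with all other slopes miss most right-hand sides, without knowing $g$.

### 3.1. Grafting.

Fix a $C^\infty$ function $\chi:\mathbb R^5\to[0,1]$ which equals $1$ on $B(0,1)$ and is supported in the interior of $B(0,2)$. For a closed box $B$ with sides parallel to the axes, let $2B$ be its concentric double. Let $\chi_B$ be the coordinatewise rescaled copy of $\chi$ which equals $1$ on $B$ and is supported in $2B$.

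A *node* is a pair $\pi=(B,\ell)$, where $B$ is such a box and $\ell:\mathbb R^5\to\mathbb R^3$ is affine. Its *slope* is $D\ell$. If $c$ is the center of $B$ and a map $g$ is given, we write
$$\beta_\pi:=\ell(c)-g(c).$$

Suppose that a map equals $\ell$ on $B$. Take finitely many nodes $(B',\ell')$, called *children*, whose doubles $2B'$ are disjoint and lie in $B$. *Grafting* them means adding $\sum\chi_{B'}(\ell'-\ell)$ to the map. The new map $\tilde h$ equals $\ell'$ on $B'$. The *trace* of the grafting is the set
$$(\ell-g)(B)\cup(\tilde h-g)(B).$$

We always make the doubles disjoint in the same way. If there are $N$ children, all of half-width $t$ in the last four coordinates, we displace their centers by distinct vectors
$$d\in\{0\}\times5t\,\mathbb Z^4,\qquad |d|\lesssim N^{1/4}t. \tag{3.1}$$

**LEMMA 3.1.** *Consider a grafting of $N$ children on a node with $B\subset B(c,r)$, and suppose that $|Dg-D\ell|\le\mu$ on $B$. Suppose also that each child, with center $c'$, satisfies*
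$$B'\subset B(c',r'),\qquad |D\ell'-D\ell|\le\mu,\qquad |\ell'(c')-\ell(c')|\le U,$$
*where $\mu r'\le U$. Then the trace has measure $\lesssim(\mu r)^3+NU(\mu r')^2$.*

*Proof.* The set $(\ell-g)(B)$ has diameter $\lesssim\mu r$. Outside the doubles $\tilde h=\ell$, and on $2B'$ we have
$$\tilde h-g=(\ell-g)(c')+\chi_{B'}\cdot(\ell'-\ell)(c')+O(\mu r').$$
These values lie within $O(\mu r')$ of a segment in $\mathbb R^3$ of length $\lesssim U$. □

### 3.2. A venetian blind.

Let $K$ be a power of $2$, larger than a suitable absolute constant, and put
$$J:=K^{23},\qquad Q:=K^{200},\qquad\Lambda:=Q^4.$$
Given $\alpha>0$, the *height* of a node whose box is a cube of radius $r$ is $\Lambda\alpha r$.

The next lemma replaces one node by many small ones. Their values cover almost the same region when $Dg$ is near the slope of the node. They cover almost nothing when one chosen entry of $Dg$ is too large.

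**LEMMA 3.2.** *Let $\alpha>0$, and let $\pi=(B(c,r),\ell)$ have slope $M$ and height $L$. Fix an entry $(\iota,\jmath)$ of a $3\times5$ matrix and a sign $\pm$. There are finitely many successive graftings, all with slope $M$, whose final nodes $\pi'$ are cubes of radius $r'=rQ^{-J-6}$ and height $L'=\Lambda\alpha r'$. There are $3(L/L')^3$ final nodes, and the resulting map satisfies*
$$|\tilde h-\ell|\le2L,\qquad |D\tilde h-M|\lesssim Q^9\alpha. \tag{3.2}$$
*Moreover, the following statements hold for every $C^1$ map $g$ and every matrix $A$ such that $|A-M|\le K\alpha$ and $|Dg-A|\le\alpha Q^{-2}$ on $B(c,r)$.*

*a) The traces of the graftings have total measure at most $K^{-20}L^3$.*

*b) If $|A-M|\le\alpha$, the cubes $B(\beta_{\pi'},L')$ cover $B(\beta_\pi,L)$ up to a set of measure at most $K^{-20}L^3$.*

*c) If $\pm(A-M)_{\iota\jmath}\ge2\alpha$, the union of the cubes $B(\beta_{\pi'},4L')$ has measure at most $K^{-20}L^3$.*

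*Proof.* Subtract $\ell$ from all maps, divide by $\alpha$, and permute and reflect coordinates. We may then assume that $\ell=0$, $\alpha=1$, the entry is $(1,1)$ and the sign is $+$. All nodes will carry constant maps, which we call their values.

Put $\omega:=K^{-22}$ and, for $0\le i\le J$,
$$r_i:=rQ^{-i-1},\qquad t_i:=r_iQ^{-2},\qquad w_i:=r_i/4,\qquad L_i:=\Lambda r_i,$$
$$\theta_i:=2+(J-i)\omega,\qquad \lambda_i:=\frac{w_i}{\theta_i-1}.$$
The numbers $\theta_i$ decrease from $K+2$ to $2$. The boxes of generation $i$ are translates of $[-r_i,r_i]\times[-t_i,t_i]^4$. The construction has three parts.

*Initial step.* Tile $[-L,L]^3$ by $4Q^7$ translates of $[-w_0,w_0]\times[-L_0,L_0]^2$. For each tile center $v$, graft a node of generation $0$ with value $v$ and center $c+d$. By (3.1), $|d|\lesssim Q^{-1/4}r_0$.

*Step from generation $i<J$.* Consider a node with center $\bar c$ and value $u$. Divide $[-\lambda_i,\lambda_i]$ into $Q$ equal intervals and $[-L_i,L_i]^2$ into $Q^2$ equal squares. For each midpoint $\tau$ of an interval and each center $v$ of a square, graft a node of generation $i+1$ with
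$$\text{center }\ \bar c+\tau e_1+d,\qquad\text{value }\ u+(\theta_i\tau,v).$$
There are $Q^3$ children, so $|d|\lesssim Q^{3/4}t_{i+1}=Q^{-1/4}t_i$.

*Final step.* We have $r'=r_JQ^{-5}$ and $L'=r_J/Q$. Tile $[-3w_J,3w_J]\times[-L_J,L_J]^2$ by $\frac34Q^{11}$ cubes of radius $L'$. On a node of generation $J$ with center $\bar c$ and value $u$, graft, for each tile center $v$, a cube of radius $r'$ with value $u+v$ and center $\bar c+d$. Here $|d|\lesssim Q^{11/4}r'=Q^{-1/4}t_J$.

The bounds on $d$, together with $\lambda_i\le r_i/4$, show that all doubles lie in their parent boxes. If $n_i$ is the number of nodes of generation $i$, then
$$n_iw_iL_i^2=L^3. \tag{3.3}$$
This gives the stated number of final nodes.

The value increments are at most $L$ in the initial step, and at most $L_i$ in the step from generation $i$, for $0\le i\le J$. Hence $|\tilde h|\le2L$. The transition regions $2B'\setminus B'$ of all generations are disjoint, and
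$$L/t_0=L_i/t_{i+1}=Q^7,\qquad L_J/r'=Q^9.$$
This proves (3.2).

a) Apply Lemma 3.1 with $\mu=2K$. The initial trace has measure
$$\lesssim K^3r^3+Q^7LK^2r_0^2\lesssim K^2Q^{-3}L^3.$$
For a node of generation $i$, including $i=J$, the trace has measure
$$\lesssim K^2Q^5r_i^3\lesssim K^2Q^{-3}w_iL_i^2.$$
By (3.3) the total is $\lesssim JK^2Q^{-3}L^3$, which proves (a).

For the remaining statements put $a:=A_{11}$. The difference between the vector $\beta$ of a child and that of its parent is
$$\begin{array}{ll}
v+O\big((1+|A|)Q^{-1/4}r_0\big)&\text{in the initial step},\\[2pt]
\big((\theta_i-a)\tau+O(Kt_i),\ v+O(Kr_i)\big)&\text{in the step from generation } i<J,\\[2pt]
v+O(Kt_J)&\text{in the final step}.
\end{array} \tag{3.4}$$
The second line uses $g(\bar c+\tau e_1+d)-g(\bar c)=A(\tau e_1+d)+O(Q^{-2}r_i)$.

b) Now $|a|\le1$. Define
$$W_i:=[-(\theta_i-a)\lambda_i,(\theta_i-a)\lambda_i]\times[-L_i,L_i]^2.$$
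The ratio $(\theta_i-a)\lambda_i/w_i=1+(1-a)/(\theta_i-1)$ lies in $[1,3]$ and is nondecreasing in $i$. Therefore
$$[-w_0,w_0]\times[-L_0,L_0]^2\subset W_0,\qquad Q^{-1}W_i\subset W_{i+1},\qquad W_J\subset[-3w_J,3w_J]\times[-L_J,L_J]^2.$$
Also, $W_i$ is tiled by the translates of $Q^{-1}W_i$ centered at the points $((\theta_i-a)\tau,v)$.

Attach the set $B(\beta_\pi,L)$ to $\pi$, the set $\beta+W_i$ to each node of generation $i$, and $B(\beta_{\pi'},L')$ to each final node. If the error terms in (3.4) were absent, the sets of the children would cover the set of their parent. The errors move each tile, in each coordinate, by a fraction $\lesssim Q^{-1/4}$ of its side. By (3.3), the tiles used in one step have total volume $\lesssim L^3$. Thus the measure lost in all steps is $\lesssim JQ^{-1/4}L^3=K^{-27}L^3$.

c) Now $2\le a\le K$, so $|\theta_i-a|\le\omega$ for some $i<J$. Fix a node $\bar\pi$ of generation $i$, and let $\pi'$ be a final descendant. By (3.4), the first coordinate of $\beta_{\pi'}-\beta_{\bar\pi}$ has absolute value
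$$\lesssim\omega r_i+Kt_i+\sum_{i'>i}Kr_{i'}\lesssim\omega r_i,$$
and the other two are $O(L_i)$. Since $L'\le\omega r_i$, all cubes $B(\beta_{\pi'},4L')$ which descend from $\bar\pi$ lie in one box of volume $\lesssim\omega r_iL_i^2$. By (3.3), the total measure is $\lesssim\omega L^3=K^{-22}L^3$. □

### 3.3. Construction of the constraint map.

Fix $\gamma\in(0,1]$ and an augmenting function $\sigma$ on $\mathbb R^3$. The construction depends on a large power of two $K_0\ge2^{20}$ and a small number $r_0\le1/4$. From here on, subscripts refer to the *stage* of the construction. Put
$$K_k:=2^{20k}K_0,\qquad Q_k:=K_k^{200},\qquad\Lambda_k:=Q_k^4,\qquad\alpha_0:=\frac2{\Lambda_0r_0},\qquad\alpha_{k+1}:=\frac{6\alpha_k}{K_{k+1}}.$$

The *roots of stage $k$* will be nodes whose boxes are cubes of a common radius $r_k$. Their height is $L_k:=\Lambda_k\alpha_kr_k$. Since $K_{k+1}\le K_k^2$, we have
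$$\alpha_kr_k\le L_kQ_{k+1}^{-2}. \tag{3.5}$$
The only root of stage $0$ is $\pi_0=(B(0,r_0),0)$, so $L_0=2$. The initial map is $h_0:=(1-\chi_{B(0,r_0)})\,(3,0,0)$.

We describe the *passage* from a root $(B(c,r_k),\ell)$ with slope $M$ to the next stage. Write $K,Q,\Lambda,\alpha$ for the parameters of index $k+1$, and set
$$L:=L_k/Q,\qquad r:=L/(\Lambda\alpha)\le Kr_k/Q.$$

*Splitting.* Tile the cube of matrices $B(M,3\alpha_k)$ by $(K/2)^{15}$ cubes of radius $\alpha$, with centers $M'$. Tile $[-L_k,L_k]^3$ by $Q^3$ cubes of radius $L$, with centers $v$. For each $M'$, each $v$ and each sign, graft a cube of radius $r$ with
$$c':=c\pm\tfrac12r_ke_1+d,\qquad\ell'(x):=\ell(c')+v+M'(x-c').$$
There are at most $K^{15}Q^3$ children, so (3.1) gives $|d|\lesssim K^5Q^{-1/4}r_k$. Hence their doubles lie in $B(c,r_k)$.

*Blinds.* Perform $30$ rounds, one for each of the $15$ matrix entries and each sign. In each round, apply Lemma 3.2 to all nodes produced by the preceding round, starting with the children of the splitting. The final nodes of the last round are the roots of stage $k+1$. Such a root is *upper* or *lower* according to the sign used in the splitting.

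The ratios $r_k/r_0$ do not depend on $r_0$. The formula for $r'$ in Lemma 3.2 gives
$$K_k\le\log(r_0/r_k)\le K_k^{25}\qquad(k\ge1). \tag{3.6}$$
On the other hand, $\log(\alpha_0Q_{k+1}^2/\alpha_{k+1})$ does not depend on $r_0$ and grows quadratically in $k$. Hence we can take $r_0$ so small that $\alpha_0\ge1$ and
$$r_k^\gamma\le\alpha_{k+1}Q_{k+1}^{-2}\qquad\text{for all }k\ge0. \tag{3.7}$$

Next we prune the tree of roots. Since $L_k\to0$, we can choose $T(k)>k$ such that
$$|z|\le L_{T(k)}\quad\Longrightarrow\quad\sigma(z)\le r_k/(k+1). \tag{3.8}$$
A root reached only through upper roots is *retained*. If the first lower root on its branch has stage $k+1$, the root is retained when its stage is at most $T(k)$, and it is *terminal* when its stage equals $T(k)$. Let $h_k$ be the smooth map obtained from $h_0$ by performing the passage on all retained nonterminal roots of stage less than $k$.

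A splitting changes the derivative by $O(L_k/r+\alpha_k)=O(Q^5\alpha)$. Together with (3.2), this gives
$$|Dh_{k+1}-Dh_k|\lesssim Q_{k+1}^9\alpha_{k+1}\le C_12^{-k^2}, \tag{3.9}$$
where $C_1$ depends on $K_0$ and $r_0$. Thus $\{h_k\}$ converges in $C^1$ to a map $h$, which equals $(3,0,0)$ outside $B(0,2r_0)$.

Heights decrease by a factor of at least $Q$ at each splitting or round. A splitting changes the map by at most $L_k+O(L_k/Q)$, and a round changes it by at most twice the height of the nodes to which it is applied. Summing, we obtain
$$|h-\ell|\le L_k+O(L_k/Q_{k+1})\quad\text{on a retained root }(B,\ell)\text{ of stage }k. \tag{3.10}$$
In the same way, in every passage that is performed,
$$|h-\ell|\le3L'\quad\text{on a node }(B,\ell)\text{ of height }L'\text{ produced by a round}. \tag{3.11}$$

Now fix $g\in\mathcal G_\gamma$. A root $(B(c,r_k),\ell)$ is *active* if $|Dg(c)-D\ell|\le3\alpha_k$ and all roots from which it descends are active. The root $\pi_0$ is active.

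**LEMMA 3.3.** *Let $\pi$ be an active root of stage $k$. There is a set $Y_\pi\subset\mathbb R^3$ of measure $\lesssim K_{k+1}^{-5}L_k^3$ such that the following statements hold for $b\notin Y_\pi$.*

*i) If $|b-\beta_\pi|\le L_k$, the passage from $\pi$ produces both an upper and a lower active root $\pi'$ with $|b-\beta_{\pi'}|\le L_{k+1}$.*

*ii) Suppose that $\pi$ is retained and that a point $x$ of its cube satisfies $h(x)-g(x)=b$. Then $|b-\beta_\pi|\le L_k$, $\pi$ is not terminal, and $x$ lies in an active root of stage $k+1$.*

*Proof.* We use the notation of the passage and put $A:=Dg(c)$. By (3.7), $|Dg-A|\le\alpha Q^{-2}$ on the cube of $\pi$. Also $|A-M'|\le6\alpha_k=K\alpha$ for every $M'$. Hence Lemma 3.2 applies, with this $A$, throughout the passage. The third powers of the heights of the nodes to which it is applied have sum $\lesssim K^{15}L_k^3$. We take for $Y_\pi$ the union of four sets.

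The first is the union of all traces of the passage. By Lemma 3.1 with $\mu=4\alpha_k$ and by (3.5), the trace of the splitting has measure $\lesssim K^{15}Q^{-1}L_k^3$. By Lemma 3.2(a), the other traces have total measure $\lesssim K^{-5}L_k^3$.

For the second set, choose $M'$ with $|A-M'|\le\alpha$. By (3.5), the children of the splitting with this slope have $\beta=\beta_\pi+v+O(L/Q)$. For each sign, their cubes $B(\beta,L)$ therefore cover $B(\beta_\pi,L_k)$ up to measure $O(L_k^3/Q)$. By Lemma 3.2(b), the rounds lose a further measure $\lesssim K^{-20}L_k^3$. We put the uncovered points, for both signs, in $Y_\pi$. The roots with slope $M'$ are active, so (i) holds.

The third set is the shell
$$L_k<|b-\beta_\pi|\le(1+C_2/Q)L_k,$$
where $C_2$ is an absolute constant. By (3.5) and (3.10), we can choose $C_2$ so that, if $\pi$ is retained, all values of $h-g$ on its cube satisfy the upper inequality. The shell has measure $\lesssim L_k^3/Q$.

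The fourth set is the union of the sets in Lemma 3.2(c), over all applications in which the hypothesis of (c) holds. Its measure is $\lesssim K^{-5}L_k^3$.

It remains to prove (ii). Since $b$ avoids the shell, $|b-\beta_\pi|\le L_k$. If $\pi$ were terminal, or if $x$ belonged to no root of stage $k+1$, then $b$ would lie in a trace. Thus $x$ lies in such a root, with some slope $M'$.

Suppose that this root is not active. Then $|A-M'|\ge2\alpha$, so the hypothesis of Lemma 3.2(c) holds in one of the rounds leading to it. Let $\pi''$ be the node containing $x$ which is produced by that round, and let $L''$ be its height. By (3.11),
$$|b-\beta_{\pi''}|\le3L''+O(KL''/\Lambda)\le4L''.$$
Hence $b$ belongs to the fourth set, which is a contradiction. □

We can now prove the main result.

**THEOREM 3.4.** *Let $\gamma\in(0,1]$, $\epsilon>0$, and let $\sigma$ be an augmenting function on $\mathbb R^3$. There is a $C^1$ map $h:\mathbb R^5\to\mathbb R^3$, equal to $(3,0,0)$ outside $B(0,1/2)$, with the following property. For every $g\in\mathcal G_\gamma$ there is a set $Y_g$ of measure less than $\epsilon$ such that, for all $b\in[-1,1]^3\setminus Y_g$ and $F:=h-g-b$:*

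*a) $F$ has a zero in $C$, and $DF=0$ at every zero of $F$ in $C$;*

*b) problem (2.1) is not $\sigma$-exact for any $C^1$ objective with $\|\nabla\varphi-e_1\|_1\le1/8$ on $C$.*

*Moreover, for every $N$ there is $C_N$ such that $|Dh(x)-Dh(x')|\le C_N\big|\log|x-x'|\big|^{-N}$ whenever $0<|x-x'|\le1/2$.*

*Proof.* Take $h$ as constructed above, and fix $g\in\mathcal G_\gamma$. Let $V_k$ be $L_k^3$ times the number of active roots of stage $k$.

In a passage, an active root can only arise from a slope with $|A-M'|\le4\alpha$, and there are at most $5^{15}$ such slopes. There are two signs, and each round triples the sum of the third powers of the heights. Therefore
$$V_{k+1}\le2\cdot5^{15}\cdot3^{30}\,V_k\le2^{84}V_k.$$

Let $Y_g$ be the union of $(h_0-g)(B(0,2r_0))$ and the sets $Y_\pi$ of all active roots. The first of these sets lies within $O(r_0)$ of a segment of length $3$. Hence
$$\operatorname{meas}Y_g\lesssim r_0^2+\sum_{k\ge0}2^{84k}K_{k+1}^{-5}\lesssim r_0^2+K_0^{-5}.$$
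This is less than $\epsilon$, uniformly in $g$, if we take $K_0$ large and then $r_0$ small. Fix $b\in[-1,1]^3\setminus Y_g$.

a) We have $|b-\beta_{\pi_0}|\le2=L_0$. By Lemma 3.3(i), there is an infinite chain of active upper roots along which $|b-\beta|\le L_k$. By (3.10), the common point of their cubes is a zero of $F$.

Conversely, let $x\in C$ be a zero of $F$. Outside $B(0,2r_0)$ the first coordinate of $h-g$ is at least $2$. Since also $b\notin(h_0-g)(B(0,2r_0))$, the point $x$ lies in $\pi_0$. By Lemma 3.3(ii), it lies in an infinite chain $\pi_0,\pi_1,\dots$ of active retained roots, with $|b-\beta_{\pi_k}|\le L_k$. All $\pi_k$ with $k\ge1$ are upper, because a retained branch through a lower root is finite. If $M_k$ is the slope of $\pi_k$, then activity gives
$$Dh(x)=\lim_kDh_k(x)=\lim_kM_k=Dg(x).$$

b) The feasible set is compact and nonempty. Let $\bar x$ be a primal solution, and let $\{\pi_k\}$ be its chain. Fix $k$, and apply Lemma 3.3(i) at $\pi_k$, choosing a lower root. Continue to apply it until a terminal root of stage $T(k)$ is reached, and let $x_k$ be the center of that root. Then $|F(x_k)|\le L_{T(k)}$.

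The first coordinate of $\bar x-x_k$ is at least $r_k/2$, and $|\bar x-x_k|\le2r_k$. Thus $\varphi(x_k)\le M_P-r_k/4$. By $(A_0)$ and (3.8), every $(y,c)$ satisfies
$$q(y,c)\le M_P-\frac{r_k}4+(\|y\|+c)\frac{r_k}{k+1}.$$
The right-hand side is less than $M_P$ for large $k$, which proves (b).

For the last assertion, we allow constants to depend on $K_0$ and $r_0$. The transition regions of $h_k$ are disjoint, and all its boxes have half-widths at least $r_k$. Hence $|D^2h_k|\lesssim r_k^{-2}$. If $r_{k+1}^3<|x-x'|\le r_k^3$, then (3.6) and (3.9) give
$$|Dh(x)-Dh(x')|\lesssim r_k+2^{-k^2}\lesssim2^{-k^2},\qquad\big|\log|x-x'|\big|\lesssim2^{500k}.$$
The assertion follows. □

By Proposition 2.2(ii), on each of these problems IMSg-2 with exact subproblem solutions never stops, and its penalty parameters diverge. For local minimizers, the exceptional set can be made null.

**COROLLARY 3.5.** *There is a $C^1$ map $h:\mathbb R^5\to\mathbb R^3$ with the following property. For every polynomial map $g$ and almost every $b\in\mathbb R^3$, each $C^1$ objective without critical points has infinitely many local minimizers on $\{x:h(x)=g(x)+b\}$ at which no Lagrange multiplier exists.*

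*Proof.* For $j\ge1$, let $h^{(j)}$ be given by Theorem 3.4 with $\gamma=1$, $\epsilon=2^{-4j}$ and $\sigma=\|\cdot\|$. On the cube $B(3je_1,1)$ put
$$h(x):=2^jh^{(j)}(x-3je_1).$$
These maps are constant near the boundaries of their cubes, so they have a common $C^1$ extension.

For large $j$, the map $x\mapsto2^{-j}g(x+3je_1)$ belongs to $\mathcal G_1$. Its exceptional set, dilated by $2^j$, has measure at most $2^{-j}$. By the Borel–Cantelli lemma, almost every $b$ lies in only finitely many of these sets.

For such $b$ and all large $j$, the feasible points in $B(3je_1,1)$ form a nonempty compact subset of its interior, on which $D(h-g)=0$. A minimizer of the objective over this subset is a local minimizer. A multiplier at this point would force the gradient of the objective to vanish. □

## 4. Constraints with a Hölder Derivative.

Let $W$ be an arbitrary subset of a Banach space, let $C:=\mathbb R^m\times W$, and write $x=(u,w)$. Given $h:C\to\mathbb R^m$ and $p=(a,b)\in\mathbb R^m\times\mathbb R^m$, we consider (2.1) with the constraint map
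$$F_p(u,w):=h(u,w)-a\circ u-b,$$
where $\circ$ is the componentwise product. We fix $\gamma\in(0,1]$ and make the following assumptions.

$(\mathbf H_1)$: $\varphi$ is bounded below and has bounded sublevel sets.

$(\mathbf H_2)$: $h$ is differentiable in $u$, and on each bounded subset of $C$ there is a constant $H$ such that
$$|\varphi(u,w)-\varphi(u',w)|\le H|u-u'|,\qquad|D_uh|\le H,\qquad|D_uh(u,w)-D_uh(u',w)|\le H|u-u'|^\gamma.$$

Fix an integer $R\ge1$, and put
$$\Omega_R:=\{(u,w)\in C:|u|\le R,\ \|w\|\le R\},\qquad\Pi:=[-R,R)^{2m}.$$
For $S\subset\Omega_R$ and $s,\delta\in(0,1/2]$, let $S^s:=\{(u+v,w):(u,w)\in S,\ |v|\le s\}$. We shall estimate the set of parameters which have an approximate solution in $S$ but no exact solution in $S^s$:
$$N(S,s,\delta):=\{p\in\Pi:\ |F_p(x)|\le\delta\text{ for some }x\in S,\ \text{and }F_p\text{ has no zero in }S^s\}.$$
Dyadic cubes are taken half-open. We put
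$$\kappa:=\lceil5m+6m/\gamma\rceil+1,\qquad\eta:=\tfrac18(32\kappa)^{-m}.$$
In the next two lemmas, constants may depend on $m,\gamma,R$ and the constant $H$ for $\Omega_{R+1}$, but not on $S,s,\delta$.

**LEMMA 4.1.** *There is $r_*>0$ with the following property. Let $\mathcal Q\subset\Pi$ be a dyadic cube of side $r\le\min\{r_*,s\}$, and let $\delta\le r':=r^\kappa$. Then $N(S,s,\delta)$ meets at most a fraction $1-\eta$ of the dyadic subcubes of $\mathcal Q$ of side $r'$.*

*Proof.* Let $N^*$ be the union of the subcubes which meet $N(S,s,\delta)$. Suppose, for a contradiction, that $\operatorname{meas}(\mathcal Q\setminus N^*)<\eta\operatorname{meas}\mathcal Q$. Let $G$ be the part of $N^*$ in the concentric cube of side $r/2$. Then
$$\operatorname{meas}G>\tfrac12\,4^{-m}\operatorname{meas}\mathcal Q. \tag{4.1}$$
Choose one approximate solution in $S$ for each subcube of $N^*$. This defines a piecewise constant map $p\mapsto x(p)=(u(p),w(p))$ on $N^*$ with $|F_p(x(p))|\le(R+2)r'$.

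Let $\tau_1,\dots,\tau_m$ be independent random variables with density $1/(t\log(1/r))$ on $[r^3,r^2]$. For $p=(a,b)\in G$, define
$$p_\tau:=(a+\tau,\ b-\tau\circ u(p)),\qquad E:=D_uh(x(p))-\operatorname{diag}(a+\tau).$$
Observe that $F_{p_\tau}(x(p))=F_p(x(p))$. We call $(p,\tau)$ *good* if $|\det E|\ge r^{4m}$.

Let $E_i$ be the $i$th leading principal minor of $E$, with $E_0=1$. Then $E_i$ equals $-\tau_iE_{i-1}$ plus a function of $\tau_1,\dots,\tau_{i-1}$. The density of $\tau_i$ is at most $r^{-3}$, so the event $|E_i|<r^4|E_{i-1}|$ has probability at most $2r$. Hence, for each $p$, the pair $(p,\tau)$ is good with probability at least $1-2mr\ge1/2$.

Suppose that $(p,\tau)$ is good and $|p'-p_\tau|\le2r'$. For small $r_*$, Cramer's rule gives $|E^{-1}z|\le r^{-5m}|z|$. Put $\rho:=r^{6m/\gamma}\le s$. For $|v|\le\rho$ we have
$$F_{p'}(u(p)+v,w(p))=Ev+e(v),\qquad|e(v)|\le\text{const}\cdot(r'+\rho^{1+\gamma})\le r^{5m}\rho.$$
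By Brouwer's theorem, $v\mapsto-E^{-1}e(v)$ has a fixed point in $B(0,\rho)$. Thus $F_{p'}$ has a zero in $S^s$, and $p'\notin N(S,s,\delta)$.

Now define
$$\Phi_\tau(a,b'):=(r')^{-m}\operatorname{meas}\big\{b:\ p=(a,b)\in G,\ (p,\tau)\text{ is good},\ |b'-b+\tau\circ u(p)|\le r'/2\big\}.$$
If $\Phi_\tau(a,b')>0$, then $(a+\tau,b')$ lies in $\mathcal Q$. By the preceding paragraph, its subcube misses $N(S,s,\delta)$. Consequently
$$\operatorname{meas}\{\Phi_\tau>0\}<\eta\operatorname{meas}\mathcal Q,\qquad\mathbb E\int\Phi_\tau\ge\tfrac12\operatorname{meas}G. \tag{4.2}$$

We estimate the second moment. For two points $(a,b),(a,\tilde b)$ of $G$, put $d:=b-\tilde b$ and $\Delta:=u(a,b)-u(a,\tilde b)$. Then
$$\mathbb E\int\Phi_\tau^2\le\iiint\prod_{i=1}^m\frac{\mathbb P(|d_i-\tau_i\Delta_i|\le r')}{r'}\ d\tilde b\,db\,da.$$
If $|d_i|\ge2r'$, the event in the $i$th factor confines $\tau_i$ to an interval whose endpoints have ratio at most $(|d_i|+r')/(|d_i|-r')$. Whatever the value of $\Delta_i$, its probability is therefore at most $4r'/(|d_i|\log(1/r))$. For $|d_i|<2r'$ we bound the probability by $1$. The resulting bound for the $i$th factor has integral over $|d_i|\le r$ at most
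$$4+\frac{8\log(r/r')}{\log(1/r)}\le8\kappa.$$
It follows that $\mathbb E\int\Phi_\tau^2\le(8\kappa)^m\operatorname{meas}G$. By (4.2) and the Cauchy–Schwarz inequality,
$$\operatorname{meas}G\le4\eta(8\kappa)^m\operatorname{meas}\mathcal Q=\tfrac12\,4^{-m}\operatorname{meas}\mathcal Q.$$
This contradicts (4.1). □

**LEMMA 4.2.** *Define $\theta>0$ by $\kappa^{-\theta}=1-\eta$. Then*
$$\operatorname{meas}N(S,s,\delta)\le\text{const}\cdot\left(\frac{\log(1/s)}{\log(1/\delta)}\right)^\theta.$$

*Proof.* Let $r$ be the largest power of $1/2$ not exceeding $\min\{r_*,s\}$. If $\delta>r$, the estimate is trivial. Otherwise let $I$ be the largest integer with $r^{\kappa^I}\ge\delta$. Applying Lemma 4.1 successively to cubes of sides $r,r^\kappa,\dots,r^{\kappa^{I-1}}$ gives
$$\operatorname{meas}N(S,s,\delta)\le(1-\eta)^I\operatorname{meas}\Pi.$$
The result follows because $\kappa^{I+1}>\log(1/\delta)/\log(1/r)$. □

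For $\nu>0$ consider the augmenting function
$$\sigma_\nu(z):=\|z\|+\big(\log(e+1/\|z\|)\big)^{-\nu},\qquad\sigma_\nu(0):=0.$$

**THEOREM 4.3.** *There is $\nu>0$, depending only on $m$ and $\gamma$, such that the following holds under $(H_1)$ and $(H_2)$. For almost every $p\in\mathbb R^{2m}$, problem (2.1) with $F=F_p$ is either infeasible or $\sigma_\nu$-exact. In the second case, $q(0,c)=M_P$ for all large $c$.*

*Proof.* Put $\nu:=\theta/2$. Fix an integer $\bar t$, and an integer $R$ with $\{\varphi\le\bar t\}\subset\Omega_R$. Since there are countably many such pairs, it suffices to consider $p\in\Pi$ with $M_P\le\bar t$.

Let $\delta_j:=\exp(-2^{j/\nu})$. Let $N_j$ be the union of the sets $N(\{\varphi\le t\},2^{-j},\delta_j)$ over all $t\in2^{-j}\mathbb Z\cap[\inf\varphi,\bar t\,]$. By Lemma 4.2,
$$\operatorname{meas}N_j\le\text{const}\cdot2^jj^\theta2^{-2j}.$$
These bounds are summable. Hence, for almost every $p$, there is $j_0\ge1$ such that $p\notin N_j$ for all $j\ge j_0$.

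Fix such a $p$, take $x\in C$ with $\varphi(x)<M_P$, and put $z:=F_p(x)\ne0$. Suppose first that $\delta_{j+1}<|z|\le\delta_j$ for some $j\ge j_0$. Round $\varphi(x)$ up to $t\in2^{-j}\mathbb Z$. Since $p\notin N_j$, there is a feasible point in $\{\varphi\le t\}^{2^{-j}}$. Therefore
$$M_P-\varphi(x)\le(1+H)2^{-j}\le2(1+H)\big(\log(1/|z|)\big)^{-\nu}\le\text{const}\cdot\sigma_\nu(z).$$
If instead $|z|>\delta_{j_0}$, then
$$M_P-\varphi(x)\le(M_P-\inf\varphi)\,\sigma_\nu(z)/\delta_{j_0}.$$
Thus $\varphi+c\,\sigma_\nu(F_p)\ge M_P$ on $C$ for all large $c$. □

**COROLLARY 4.4.** *In addition to $(H_1)$ and $(H_2)$, assume that the space is reflexive, $W$ and the graph of $h$ are weakly closed, and $\varphi$ is weakly lower semicontinuous. Then, for almost every $p$ for which the problem is feasible, IMSg-2 with $\sigma_\nu$ and tolerances satisfying $(A_1)$ stops after finitely many iterations.*

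*Proof.* Combine Theorem 4.3 with Proposition 2.2(i). □

**REMARK 4.1.** The exponent $\gamma$ need not be known. The function $\|z\|+1/\log\log(e^e+1/\|z\|)$ majorizes a positive multiple of each $\sigma_\nu$, so it can be used for all $\gamma$.

**REMARK 4.2.** For $m=3$, Theorem 4.3 fails for every augmenting function if Hölder continuity of $D_uh$ is weakened to continuity, or to the modulus $|\log t|^{-N}$. To see this, take $W=\mathbb R^2$, take $h$ from Theorem 3.4, and put
$$\varphi(x):=x_1+4\max\{|x|-1/2,\,0\}.$$
The map $a\circ u$ belongs to $\mathcal G_\gamma$ when $|a|\le1$. The feasible points in $[-1,1]^5$ and the points $x_k$ used in the proof lie in $B(0,1/2)$, while $\varphi\ge1$ outside $[-1,1]^5$. Hence the proof of Theorem 3.4(b) applies for every such $a$.

## 5. Comparison with Earlier Genericity Results.

The results of [17] and [9, 14] obtain multipliers by showing, through Sard type theorems, that a constraint qualification is generic. When only the right-hand side is perturbed, Sard's theorem needs smoothness of order $n-m+1$ in $n$ variables; see [11] for the Hölder versions.

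With affine perturbations, $C^2$ data suffice by a standard dimension count. The conditions
$$h(x)=Ax+b,\qquad y^T(Dh(x)-A)=0,\qquad\|y\|=1$$
define a $C^1$ manifold whose dimension is one less than that of the space of pairs $(A,b)$. Transversality results for sets defined by differences of convex functions are given in [12].

In infinite dimensions, Sard's theorem fails even for $C^\infty$ maps [1]. Theorem 4.3 uses no constraint qualification, and its exponent does not depend on the dimension of the primal space.

Among negative results, the closest are those of Kaufman [15] and Buczolich [2]. The first concerns a single map of rank at most one, a property which generic affine perturbations destroy. The second gives a $C^1$ surface whose tangent planes fill an open set, which produces *some* singular feasible point for each of these planes. In Theorem 3.4, *all* feasible points are singular, and the perturbation ranges over an infinite dimensional ball. This is why the multiplier rule fails at the minimizer itself.

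Three questions are not settled here. We do not know whether Theorem 3.4 holds with two constraints, since our proof of Lemma 3.2 uses one constraint for the blind and two more to keep the traces small. We do not treat perturbations which are merely $C^1$, so we do not decide whether the multiplier rule is prevalent in $C^1$. Finally, we do not claim that the logarithmic order in Theorem 4.3 is optimal.

## REFERENCES

[1] S.M. Bates, *On smooth rank-1 mappings of Banach spaces onto the plane,* J. Differential Geom., 37 (1993), pp. 729-733.

[2] Z. Buczolich, *Functions of two variables with large tangent plane sets,* J. Math. Anal. Appl., 220 (1998), pp. 562-570.

[3] R.S. Burachik, A.N. Iusem and J.G. Melo, *An inexact modified subgradient algorithm for primal-dual problems via augmented Lagrangians,* J. Optim. Theory Appl., 157 (2013), pp. 108-131. Theorem numbers refer to the preprint.

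[4] R.S. Burachik and X. Liu, *An inexact deflected subgradient algorithm in infinite dimensional spaces,* arXiv:2302.02072 (2023).

[5] J.V. Burke, *Calmness and exact penalization,* SIAM J. Control Optim., 29 (1991), pp. 493-497.

[6] F.H. Clarke, *A new approach to Lagrange multipliers,* Math. Oper. Res., 1 (1976), pp. 165-174.

[7] A. Córdoba, *The Kakeya maximal function and the spherical summation multipliers,* Amer. J. Math., 99 (1977), pp. 1-22.

[8] M.V. Dolgopolik, *Convergence analysis of primal-dual augmented Lagrangian methods and duality theory,* arXiv:2409.13974 (2024).

[9] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, *Generic minimizing behavior in semialgebraic optimization,* SIAM J. Optim., 26 (2016), pp. 513-534.

[10] K.J. Falconer, *Sets with prescribed projections and Nikodym sets,* Proc. London Math. Soc., 53 (1986), pp. 48-64.

[11] A. Ferone, M.V. Korobkov and A. Roviello, *On some universal Morse-Sard type theorem,* arXiv:1706.05266 (2017).

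[12] J.H.G. Fu, D. Pokorný and J. Rataj, *Kinematic formulas for sets defined by differences of convex functions,* Adv. Math., 311 (2017), pp. 796-832.

[13] R.N. Gasimov, *Augmented Lagrangian duality and nondifferentiable optimization methods in nonconvex programming,* J. Global Optim., 24 (2002), pp. 187-203.

[14] A.D. Ioffe, *A Sard theorem for tame set-valued mappings,* J. Math. Anal. Appl., 335 (2007), pp. 882-901.

[15] R. Kaufman, *A singular map of a cube onto a square,* J. Differential Geom., 14 (1979), pp. 593-594.

[16] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis,* Springer, Berlin, 1998.

[17] J.E. Spingarn and R.T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming,* Math. Oper. Res., 4 (1979), pp. 425-430.

[18] H. Whitney, *A function not constant on a connected set of critical points,* Duke Math. J., 1 (1935), pp. 514-517.
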